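\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title[An accelerated enriched Hessian method]{An accelerated enriched Hessian method for $\ell_1$--regularized least squares: beating the square-root bound when few margins are small}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49M15, 65K05, 90C20, 90C51, 90C60}

\begin{abstract}
Second-order methods for minimizing $\frac12\norm{Ax-y}_2^2+\beta\norm{x}_1$ over $\reals^m$ solve linear systems in which the Hessian is enriched by a diagonal matrix. Without assumptions on conditioning, the standard guarantee is of order $\sqrt m$ systems per digit of accuracy, however sparse the solution is. We present a deterministic method that needs $1+\tau$ systems, in exact arithmetic and up to factors polylogarithmic in $m$, $\norm{A}_F\norm{y}_2/\beta$ and the accuracy. Here $\tau$ solves $\tau^2=\sum_i \bar v_i^2/(1+\tau(1-|\bar v_i|))$, and $-\beta\bar v$ is the gradient of the quadratic term at the solution. One always has $\tau\le\sqrt m$. If all but $k$ of the margins $1-|\bar v_i|$ are at least $\omega$, then $\tau\le\sqrt k+(m/\omega)^{1/3}$. For arbitrary $A$ and $y$, if the penalty weights are drawn independently and uniformly from $[\beta,2\beta]$, the resulting problem is solved to high accuracy with about $\sqrt s+m^{1/3}$ systems in expectation, where $s$ is the number of nonzeros of its solution. No restricted isometry constant or condition number enters these bounds.
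\end{abstract}

\maketitle

\section{Introduction}

The $\ell_1$ penalty is the standard way of obtaining sparse solutions in regression and in optimal control \cite{tib,stadler}. First-order methods for the resulting problems have cheap iterations, but their guarantees are polynomial either in the accuracy or in some measure of conditioning. This is the case for accelerated proximal gradient methods \cite{fista}, and also for the recent methods with cubic error decay on the $\ell_1$--ball \cite{loginov,mbgm,ouyang}.

Second-order methods \cite{owl,byrd,fg} aim at a small number of more expensive iterations. De los Reyes, Loayza and Merino \cite{dlm} asked whether the curvature concentrated at the kinks of the $\ell_1$--norm can be used for this purpose. Their algorithm adds a diagonal matrix $\Gamma$ to the Hessian of the regular part $f$, so that each iteration solves an \emph{enriched system}
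\begin{equation}\label{eq:enriched}
(\nabla^2 f+\Gamma)\,d=g .
\end{equation}
They observed that the zero components are identified early and that few systems are needed, but they did not bound this number. Systems of the same form are solved by smoothed Newton methods \cite{fg} and by interior point methods \cite{kim}. It is therefore natural to ask how many of them an $\ell_1$ problem requires, and whether sparsity reduces the count.

Bounds that reflect sparsity or identification are known under restricted eigenvalue conditions \cite{xz} or strong convexity \cite{nsh}, and they depend polynomially on the corresponding constants. Safe screening \cite{fgs} needs no such hypothesis, but it is guaranteed to discard variables only once the duality gap is small on the scale $\beta^2/\norm{\nabla^2f}$. For small $\beta$ that is already a high-accuracy requirement. For a general convex quadratic $f$ in $m$ variables, the standard guarantee is the interior point bound of $O(\sqrt m)$ systems per digit \cite{nn}. For linear programs, $m$ can be replaced by the rank, up to logarithms \cite{ls}. Exponents below $1/2$ are known for special structures, such as unit capacity flows \cite{kls,madry} and M--matrices \cite{vladu}. They are also known for approximate flows and $\ell_\infty$ regression \cite{ball,ckmst,ev}, at the price of a polynomial dependence on the accuracy.

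We show that sparsity, together with a mild separation of the zero components, lowers the square-root bound for every convex quadratic loss of least squares type. The relevant quantities are the \emph{margins} $\delta_i=1-|\nabla_if(\bar x)|/\beta$ at a solution $\bar x$, which vanish on the support. Our method reaches high accuracy with $\widetilde O(1+\tau)$ enriched systems, where $\tau$ is the function of the margins defined in \eqref{eq:tau} below (Theorem \ref{T:main}). The symbol $\widetilde O$ hides powers of logarithms of the dimension, the size of the data and the accuracy. In particular:
\begin{itemize}
\item The count is always $\widetilde O(1+\norm{\nabla f(\bar x)}_2/\beta)$. This is at most $\widetilde O(\sqrt m)$, and the dimension appears in it only through the logarithms.
\item If all but $k$ margins are at least $\omega$, the count is $\widetilde O(\sqrt k+(m/\omega)^{1/3})$. For fixed $\omega$, the dimension can be replaced by the rank, after a preprocessing step that depends only on the matrix.
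\item For arbitrary data, if the penalty weights are perturbed independently and uniformly by a fixed relative amount, the expected count for the perturbed problem is $\widetilde O(\mathbb E\sqrt s+m^{1/3})$, where $s$ is the support size of its solution.
\end{itemize}
All these quantities refer to the solution only. Nothing is assumed about the regularization path or the central path.

The method combines two constructions. The first is a barrier for the dual problem that is logarithmic only very close to a constraint and weaker farther away. The second is an accelerated inner method whose distance is quadratic when a slack decreases and entropic when a slack becomes much larger than it was. The second construction makes the square-root and cube-root terms add instead of multiply.

Several ingredients come from earlier work. Barriers with nonuniform weights are central to \cite{ls,madry}. The acceleration scheme is a contracting proximal method \cite{dn} of Monteiro--Svaiter type \cite{ms}, with the momentum damping of \cite{damp}. Counting steps that leave a region of Hessian stability, which produces the cube root, is the idea of \cite{ball}, the closest predecessor of our analysis. Distances that interpolate between Euclidean and $\ell_1$ geometry appear in \cite{ghs,ouyang}.

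Section 2 describes the method and Section 3 analyzes it. Section 4 bounds the cost of identifying the active set. In Section 5 we add a reduced algorithm and prove the main theorem. Section 6 evaluates the bound in several situations.

\subsection{Problem formulation}
Let $A\in\reals^{n\times m}$ have columns $a_1,\dots,a_m$, let $y\in\reals^n\setminus\{0\}$ and $\beta>0$. We consider
\begin{equation}\label{eq:P}
\min_{x\in\reals^m}\ \varphi(x):=f(x)+\beta\norm{x}_1,\qquad f(x)=\tfrac12\norm{Ax-y}_2^2. \tag{\bf P}
\end{equation}
No condition is imposed on $A$. Besides the LASSO, this covers discretized linear-quadratic sparse control problems \cite{dlm,stadler}, where $A$ stacks the control-to-state matrix and a multiple of the identity.

An enriched system is a system \eqref{eq:enriched} with $\nabla^2f=A^\top A$ and a positive diagonal $\Gamma$. We use the same name for the smaller systems in which $A$ is replaced by a subset of its columns. We work in exact arithmetic and count enriched systems. Each of them will be accompanied by $O(1)$ products with $A$ and $A^\top$, and by $O(m+n)$ scalar operations and evaluations of explicit functions of one variable. Constants in $O(\cdot)$ are absolute and logarithms are natural.

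The residual $\bar r=y-A\bar x$ is the same for all solutions $\bar x$ of \eqref{eq:P}. We set
\[
\bar v=A^\top\bar r/\beta=-\nabla f(\bar x)/\beta,\qquad \delta_i=1-|\bar v_i|.
\]
The optimality conditions give $\delta_i\in[0,1]$, and $\bar x_i=0$ whenever $\delta_i>0$. We call $\{i:\delta_i>0\}$ the \emph{strongly active set}. Finally, $\tau\ge0$ denotes the solution of
\begin{equation}\label{eq:tau}
\tau^2=\sum_{i=1}^m\frac{\bar v_i^2}{1+\tau\delta_i}.
\end{equation}
It is unique, since the left-hand side increases and the right-hand side does not.

\section{The accelerated enriched method}

Replacing $(A,y,x)$ by $(\norm{y}_2A/\beta,\ y/\norm{y}_2,\ \beta x/\norm{y}_2^2)$ divides $\varphi$ by $\norm{y}_2^2$. It changes neither $\bar v$ nor the class of enriched systems. Until Theorem \ref{T:main} we therefore assume that
\[
\beta=1,\qquad\norm{y}_2=1.
\]

\subsection{The dual problem and the parameters}
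Let $c_1,\dots,c_{2m}$ be the vectors $\pm a_1,\dots,\pm a_m$, and define
\[
\sigma_i(r)=1-c_i^\top r,\qquad \cP=\{r\in\reals^n:\sigma_i(r)\ge0\text{ for all }i\},\qquad D(r)=\tfrac12\norm{r-y}_2^2 .
\]
On $\cP$ all slacks $\sigma_i$ lie in $[0,2]$. It is standard that $\bar r$ minimizes $D$ over $\cP$, so that $D(\bar r)\le D(0)=\frac12$. Moreover, for $x\in\reals^m$ and $r\in\cP$,
\begin{equation}\label{eq:dual}
\begin{gathered}
\varphi(x)\ge\tfrac12-D(r),\qquad D(r)-D(\bar r)\ge\tfrac12\norm{r-\bar r}_2^2,\\
\varphi(x)-\varphi(\bar x)\ge\tfrac12\norm{y-Ax-\bar r}_2^2 .
\end{gathered}
\end{equation}

The method has parameters $\omega$, $w$, $T$ and $N$.

\begin{assumption}\label{H:par}
\hspace{1mm}
\begin{enumerate}[(i)]
\item $\omega\in(0,1]$, and $w\in[0,\infty)^m$ satisfies
\[
\norm{A^\top r}_\infty^2\le|r|_w^2:=\sum_{i=1}^m w_i(a_i^\top r)^2\qquad\text{for all }r\in\reals^n .
\]
\item $T\ge2$ and $N\ge\max\{m,\,T,\,1/\omega,\,\norm{w}_\infty,\,\norm{A}_F\}$.
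\end{enumerate}
\end{assumption}

For the main theorem we simply take $\omega=\frac12$ and $w=(1,\dots,1)$. Other choices are used only in Section \ref{ss:rank}. The parameter $T$ is a guess of the number of systems, and Section 5 shows how to find it by doubling.

\begin{assumption}\label{H:T}
$T$ is \emph{admissible}, that is,
\[
\sum_{i:\,\delta_i<\omega}\frac1{1+T\delta_i}\le T^2\qquad\text{and}\qquad\sum_{i=1}^m w_i\bar v_i^2\le\omega^2T^3 .
\]
\end{assumption}

Any number larger than an admissible one is admissible. We set
\[
p=80\log N,\qquad\eta=\frac\omega p,\qquad\rho=\frac T{20p},\qquad t_j=(3/2)^j,
\]
and we let $J$ be the first index with $t_J\ge1280N^6$. Since $N\ge2$,
\begin{equation}\label{eq:sizes}
p>55,\quad t_J\le1920N^6,\quad J\le42\log N,\quad (3/2)^{p}\ge(4/3)^p\ge e^{p/4}=N^{20}.
\end{equation}

\subsection{The barrier}
The method starts from $r^0=0$ and runs through stages $j=1,\dots,J$. Stage $j$ receives a point $r^{j-1}$ with positive slacks. We put
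\[
b_i=\min\{\sigma_i(r^{j-1}),\eta\},\qquad\cH=\{i:\sigma_i(r^{j-1})\le\eta\},\qquad q(\sigma)=\frac{e^{-\sigma/\eta}}{1+T\sigma}.
\]
For $\sigma\ge b_i/4$ define
\begin{equation}\label{eq:psi}
\psi_i(\sigma)=\int_\sigma^\infty\Big[q(\zeta)+\Big(\frac{b_i}{3\zeta}\Big)^p\Big]\frac{d\zeta}{\zeta},
\end{equation}
and extend $\psi_i$ to $\sigma<b_i/4$ by its second-order Taylor polynomial at $b_i/4$. The first term of \eqref{eq:psi} acts as a logarithmic barrier with the decreasing weight $q$. The second is a wall, which keeps a slack from falling far below $b_i$ within one stage.

The task of stage $j$ is to find $r^j$ with $\norm{\nabla F_j(r^j)}_2\le1$, where
\[
F_j(r)=Q_j(r)+\sum_{i=1}^{2m}\psi_i(\sigma_i(r)),\qquad Q_j(r)=t_jD(r)+\frac{|r|_w^2}{\omega^2T}.
\]

\subsection{The inner iteration}
For $i\in\cH$ define $h_i:\reals\to\reals$ by
\begin{equation}\label{eq:hi}
h_i(b_i)=h_i'(b_i)=0,\qquad h_i''(\sigma)=\frac{T}{b_i\max\{Tb_i,\sigma\}} .
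\end{equation}
This function is quadratic for $\sigma\le Tb_i$ and grows like $\sigma\log\sigma$ afterwards. Let
\[
h(u)=\frac12\norm{u-r^{j-1}}_2^2+\frac{|u-r^{j-1}|_w^2}{2\eta^2}+\sum_{i\in\cH}h_i(\sigma_i(u)).
\]
Its Bregman distance and its local norm are
\[
V(u,z)=h(u)-h(z)-\nabla h(z)^\top(u-z),\qquad\norm{d}_z^2=d^\top\nabla^2h(z)\,d\ \ge\norm{d}_2^2 .
\]

The state of the inner iteration consists of two points $r,z$ and a weight $\Lambda>0$. Given the state, put
\[
\Lambda^+=\frac{\Lambda}{1-1/T},\qquad G(u)=\Lambda^+F_j\Big(r+\frac{u-r}T\Big).
\]
Both $G(u)$ and $V(u,z)$ consist of a quadratic plus univariate functions of the slacks $\sigma_i(u)$. Define
\[
\ell_i(\sigma)=\min\{\eta,\max\{b_i,\sigma\}\},\qquad I_i=\big\{\sigma:\ |\sigma-\sigma_i(z)|\le\rho\,\ell_i(\sigma_i(z)/T)\big\}.
\]
Keep each univariate function of $\sigma_i(u)$ unchanged on $I_i$, and continue it beyond each endpoint by its second-order Taylor polynomial there. We denote the resulting functions of $u$ by $\widetilde G$ and $\widetilde V$.

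\begin{algorithm}
\caption{Stage $j$ of the accelerated enriched method}\label{alg:stage}
\begin{algorithmic}[1]
\State $r\gets r^{j-1}$, \ $z\gets r^{j-1}$, \ $\Lambda\gets1/(1+F_j(r^{j-1}))$.
\While{$\norm{\nabla F_j(r)}_2>1$}
\State Form $\Lambda^+$, $\widetilde G$ and $\widetilde V$, and set $\theta\gets2$.
\Repeat
\State $\theta\gets\theta/2$, \ $S\gets\theta\widetilde G+\widetilde V$, \ $B\gets\nabla^2S(z)$, \ $u\gets z$.
\Repeat
\State $u\gets u-\frac12B^{-1}\nabla S(u)$. \label{line:solve}
\Until{$\norm{\nabla S(u)}_2\le\frac{\rho}{100}\min\{1,\sqrt{\theta\Lambda}/T\}$} \label{line:tol}
\Until{$\norm{u-z}_z\le\rho$}
\State Replace $r$ by $r+(u-r)/T$ if this decreases $F_j$.
\State $z\gets u$, \ $\Lambda\gets(1-\theta)\Lambda+\theta\Lambda^+$.
\EndWhile
\State \Return $r^j=r$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{R:woodbury}
The matrix $B$ has the form $\gamma I+A\Omega A^\top$, with $\gamma>0$ and $\Omega$ positive diagonal. By the Woodbury identity,
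\[
B^{-1}=\gamma^{-1}\big(I-A(A^\top A+\Gamma)^{-1}A^\top\big),\qquad\Gamma=\gamma\,\Omega^{-1}.
\]
Hence line \ref{line:solve} costs exactly one enriched system.
\end{remark}

\section{Convergence analysis}

Assumptions \ref{H:par} and \ref{H:T} are in force in this section. We first show that the stages preserve an invariant. The invariant bounds the distance to be covered in each stage, and this distance bounds the number of systems.

\begin{lemma}\label{L:psi}
Each $\psi_i$ is nonnegative, decreasing, convex and of class $C^2$. In addition:
\begin{enumerate}[(i)]
\item $\psi_i(b_i)\le2+\log(\eta/b_i)$, \ $\psi_i(0)\ge N^{20}$, \ and \ $0<\psi_i''\le16(p+4)(4/3)^p/b_i^2$.
\item If $|\sigma'-\sigma|\le\ell_i(\sigma)/(20p)$, then $\frac12\psi_i''(\sigma)\le\psi_i''(\sigma')\le2\psi_i''(\sigma)$.
\item If $\sigma^\circ\ge b_i/2$, then
\[
-\psi_i'(\sigma)(\sigma^\circ-\sigma)\ge
\begin{cases}
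N^{20}&\text{if }\sigma\le b_i/4,\\
q(\sigma)(\sigma^\circ/\sigma-1)-N^{-20}&\text{if }\sigma>b_i/4 .
\end{cases}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $\sigma\ge b_i/4$ we have
\begin{equation}\label{eq:psi2}
\psi_i''(\sigma)=\frac{q(\sigma)}\sigma\Big(\frac1\sigma+\frac1\eta+\frac T{1+T\sigma}\Big)+\frac{p+1}{\sigma^2}\Big(\frac{b_i}{3\sigma}\Big)^p,
\end{equation}
and $\psi_i''$ is constant for $\sigma\le b_i/4$. The first summand is at most $3/\sigma^2$. This gives the general properties and the bound on $\psi_i''$. The bound on $\psi_i(b_i)$ follows by splitting the integral \eqref{eq:psi} at $\eta$. By convexity and \eqref{eq:sizes},
\[
-\psi_i'(\sigma)\ge4N^{20}/b_i\qquad\text{for }\sigma\le b_i/4 .
\]
This yields $\psi_i(0)\ge N^{20}$ and the first case of (iii).

In the second case of (iii), the wall contributes $(b_i/3\sigma)^p(\sigma^\circ/\sigma-1)$. This is nonnegative for $\sigma\le b_i/2$, and it is at least $-(2/3)^p\ge-N^{-20}$ otherwise.

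For (ii), note that \eqref{eq:psi2} is a sum of four positive terms. The logarithmic derivative of each is bounded in modulus by $(p+2)/\sigma+1/\eta$. Since $\sigma\ge\ell_i(\sigma)/4$ in this range, we have $|(\log\psi_i'')'|\le5p/\ell_i$ almost everywhere on $\reals$. The function $\ell_i$ is $1$--Lipschitz, so it is at least $\ell_i(\sigma)/2$ between $\sigma$ and $\sigma'$. Thus $\log\psi_i''$ changes by at most $\frac12$.
\end{proof}

In particular, $F_j$ is nonnegative and $1$--strongly convex. For the analysis we introduce
\[
E_j(r)=Q_j(r)-t_jD(\bar r)=t_j\big(D(r)-D(\bar r)\big)+\frac{|r|_w^2}{\omega^2T}.
\]
On $\cP$ we have $0\le E_{j-1}\le E_j\le\frac32E_{j-1}$, and Assumption \ref{H:T} gives $E_j(\bar r)\le T^2$. We call a point $r$ \emph{$j$--centered} if
\begin{subequations}\label{eq:C}
\begin{align}
\sigma_i(r)&\ge4^{-j}\eta&&\text{for all }i,\label{eq:Ca}\\
E_j(r)+\sum_iq(\sigma_i(r))&\le40T^2,\label{eq:Cb}\\
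\sum_iq(\sigma_i(r))\,\frac{\sigma_i(r')}{\sigma_i(r)}&\le141T^2+E_j(r')&&\text{for all }r'\in\cP.\label{eq:Cc}
\end{align}
\end{subequations}
The origin is $0$--centered, because its slacks equal $1$, $q(1)\le N^{-20}$ and $E_0(0)\le\frac12$.

\begin{proposition}\label{P:center}
Let $1\le j\le J$ and let $r^{j-1}$ be $(j-1)$--centered. Then every $r\in\reals^n$ with $\norm{\nabla F_j(r)}_2\le1$ is $j$--centered.
\end{proposition}
\begin{proof}
Take $r'\in\cP$ and let $r^\circ=\frac12(r^{j-1}+r')$. Write $\sigma_i=\sigma_i(r)$ and $\sigma_i^\circ=\sigma_i(r^\circ)$. Then $\sigma_i^\circ\ge b_i/2$, and by convexity
\begin{equation}\label{eq:Ecirc}
E_j(r^\circ)\le30T^2+\tfrac12E_j(r').
\end{equation}
Since $Q_j$ is $1$--strongly convex,
\begin{align}
-\sum_i\psi_i'(\sigma_i)(\sigma_i^\circ-\sigma_i)&=\big(\nabla Q_j(r)-\nabla F_j(r)\big)^\top(r^\circ-r)\nonumber\\
&\le Q_j(r^\circ)-Q_j(r)-\tfrac12\norm{r^\circ-r}_2^2+\norm{r^\circ-r}_2\nonumber\\
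&\le Q_j(r^\circ)-Q_j(r)+\tfrac12.\label{eq:VI}
\end{align}

Choose first $r'=\bar r$. As $Q_j(r)\ge0$, the right-hand side of \eqref{eq:VI} is at most $t_j/2+31T^2\le1000N^6$. By Lemma \ref{L:psi}(iii), every term on the left is at least $-2$, and a term with $\sigma_i\le b_i/4$ is at least $N^{20}$. Since $N^{20}-4m>1000N^6$, there is no such term. Hence $\sigma_i>b_i/4\ge4^{-j}\eta$ for all $i$. This is \eqref{eq:Ca}, and it implies $r\in\cP$.

Put $X=\sum_iq(\sigma_i)$ and $X^\circ=\sum_iq(\sigma_i)\sigma_i^\circ/\sigma_i$. For every $r'\in\cP$, Lemma \ref{L:psi}(iii), \eqref{eq:Ecirc} and \eqref{eq:VI} now give
\begin{equation}\label{eq:VI2}
E_j(r)+X^\circ-X\le30T^2+\tfrac12E_j(r')+1 .
\end{equation}

Take again $r'=\bar r$. If $\sigma_i\le\sigma_i^\circ/2$, then $q(\sigma_i)\le\frac12q(\sigma_i)\sigma_i^\circ/\sigma_i$. Otherwise $\sigma_i>\sigma_i(\bar r)/4$, and
\[
q(\sigma_i)\le
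\begin{cases}
4/(1+T\sigma_i(\bar r))&\text{if }\sigma_i(\bar r)<\omega,\\
e^{-p/4}=N^{-20}&\text{if }\sigma_i(\bar r)\ge\omega .
\end{cases}
\]
The slacks of $\bar r$ that are smaller than $\omega$ are exactly the margins smaller than $\omega$. Assumption \ref{H:T} therefore gives $X\le\frac12X^\circ+4T^2+\frac12$, that is, $X^\circ-X\ge X-8T^2-1$. Inserting this in \eqref{eq:VI2} we obtain
\[
E_j(r)+X\le38.5\,T^2+2\le40T^2,
\]
which is \eqref{eq:Cb}.

Finally, for an arbitrary $r'\in\cP$ we have $\sigma_i(r')\le2\sigma_i^\circ$. By \eqref{eq:VI2}, the left-hand side of \eqref{eq:Cc} is at most $2X^\circ\le2X+60T^2+E_j(r')+2\le141T^2+E_j(r')$.
\end{proof}

The next estimate explains the choice of $q$ and $h_i$. Up to a logarithm, the cost in $h_i$ of enlarging a slack is at most $T$ times the quantity controlled by \eqref{eq:Cc}.

\begin{proposition}\label{P:dist}
Let $1\le j\le J$ and let $r^{j-1}$ be $(j-1)$--centered. Then the minimizer $r^*$ of $F_j$ satisfies $V(r^*,r^{j-1})=O(p^2T^3)$.
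\end{proposition}
\begin{proof}
Both $h$ and $\nabla h$ vanish at $r^{j-1}$, so $V(r^*,r^{j-1})=h(r^*)$. By Proposition \ref{P:center}, $r^*$ is $j$--centered. From \eqref{eq:Cb} and \eqref{eq:dual}, both $r=r^*$ and $r=r^{j-1}$ satisfy $\norm{r-\bar r}_2^2\le80T^2$ and $|r|_w^2\le40\omega^2T^3$. The two quadratic terms of $h(r^*)$ thus add up to at most $160T^2+80p^2T^3$.

Let $i\in\cH$, so that $b_i=\sigma_i(r^{j-1})\le\eta$, and write $\sigma_i^*=\sigma_i(r^*)\in[0,2]$. By \eqref{eq:Ca} and \eqref{eq:sizes} we have $2\le\log(2/b_i)=O(p)$. If $\sigma_i^*\le b_i$, then $h_i(\sigma_i^*)\le\frac12$. Otherwise we use $h_i''(\sigma)\le\min\{b_i^{-2},T/(b_i\sigma)\}$ for $\sigma\ge b_i$, and get
\[
h_i(\sigma_i^*)\le\sigma_i^*h_i'(\sigma_i^*)\le\frac{\sigma_i^*}{b_i}\,\min\Big\{\frac1{b_i},T\Big\}\log\frac2{b_i}.
\]
Since $b_i\le\eta$,
\[
1\le\min\Big\{\frac1{b_i},T\Big\}\le\frac{2T}{1+Tb_i}\le6T\,q(b_i).
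\]
In both cases, therefore,
\[
h_i(\sigma_i^*)\le6T\,q(b_i)\Big(1+\frac{\sigma_i^*}{b_i}\log\frac2{b_i}\Big).
\]
We sum over $i\in\cH$ and apply \eqref{eq:Cb} and \eqref{eq:Cc} at $r^{j-1}$, with $r'=r^*$. As $E_{j-1}(r^*)\le E_j(r^*)\le40T^2$, the sum is $O(pT^3)$.
\end{proof}

We turn to the inner iteration. The auxiliary point $z$ may lie far outside $\cP$, and only the feasibility of $r$ is needed.

\begin{lemma}\label{L:stable}
Let $r\in\cP$ and $z\in\reals^n$. Then, for all $u\in\reals^n$,
\[
\tfrac12\nabla^2G(z)\preceq\nabla^2\widetilde G(u)\preceq2\nabla^2G(z),\qquad\tfrac12\nabla^2h(z)\preceq\nabla^2\widetilde V(u)\preceq2\nabla^2h(z).
\]
If $\norm{u-z}_z\le\rho$, then $\widetilde G$ and $\widetilde V$ have the same values and gradients at $u$ as $G$ and $V(\cdot,z)$.
\end{lemma}
\begin{proof}
In $G(z)$, the function $\psi_i$ is evaluated at
\[
\tilde\sigma_i=(1-1/T)\sigma_i(r)+\sigma_i(z)/T\ \ge\ \sigma_i(z)/T .
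\]
While $\sigma_i(u)$ ranges over $I_i$, the argument of $\psi_i$ moves from $\tilde\sigma_i$ by at most $\ell_i(\sigma_i(z)/T)/(20p)$. This is at most $\ell_i(\tilde\sigma_i)/(20p)$, because $\ell_i$ is nondecreasing. By Lemma \ref{L:psi}(ii), $\psi_i''$ changes by a factor of at most $2$.

Put $M_i=\max\{Tb_i,\sigma_i(z)\}$. The radius of $I_i$ is $\rho\min\{\eta,M_i/T\}\le M_i/(20p)$, so by \eqref{eq:hi} the same bound holds for $h_i''$. Outside $I_i$ the second derivatives keep their values at the endpoints. This proves the matrix inequalities.

Now let $d=u-z$ and $\norm{d}_z\le\rho$. Assumption \ref{H:par} gives $|c_i^\top d|\le|d|_w\le\eta\rho$ for all $i$. If $i\notin\cH$, then $b_i=\eta$, so $M_i/T\ge\eta$. If $i\in\cH$, then
\[
(c_i^\top d)^2\le\frac{\rho^2}{h_i''(\sigma_i(z))}=\rho^2\,\frac{b_iM_i}T\le\rho^2\,\frac{M_i^2}{T^2}.
\]
Hence $\sigma_i(u)\in I_i$ for every $i$, which proves the last assertion.
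\end{proof}

A pass through the outer loop of Algorithm \ref{alg:stage} is called \emph{full} if it accepts $\theta=1$, and \emph{short} otherwise. With $r^*$ the minimizer of $F_j$, we use the potential
\[
\Phi=\Lambda\big(F_j(r)-F_j(r^*)\big)+V(r^*,z)\ \ge0 .
\]

\begin{lemma}\label{L:step}
Consider a pass that starts with $r\in\cP$.
\begin{enumerate}[(i)]
\item Each execution of line \ref{line:solve} multiplies the distance from $u$ to the minimizer of $S$, in the norm induced by $B$, by at most $3/4$.
\item Every trial value $\theta$ with $4\theta\norm{\nabla G(z)}_2\le\rho$ is accepted.
\item A full pass increases $\Phi$ by at most $\rho^2/20000$. A short pass decreases $\Phi$ by at least $\rho^2/150$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u_\theta$ be the minimizer of $S=\theta\widetilde G+\widetilde V$. By Lemma \ref{L:stable}, $\nabla S(u)=\bar B(u-u_\theta)$ for a symmetric matrix $\bar B$ with $\frac12B\preceq\bar B\preceq2B$. The operator $I-\frac12B^{-1}\bar B$ is self-adjoint for the inner product induced by $B$, and its spectrum lies in $[0,\frac34]$. This proves (i).

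Since $\nabla^2S\succeq\frac12\nabla^2h(z)$, the test in line \ref{line:tol} guarantees
\begin{equation}\label{eq:inexact}
\norm{u-u_\theta}_z\le2\norm{\nabla S(u)}_2\le\rho/50 .
\end{equation}
As $\nabla\widetilde V(z)=0$ and $\nabla\widetilde G$ is monotone,
\[
\tfrac12\norm{u_\theta-z}_z^2\le\nabla\widetilde V(u_\theta)^\top(u_\theta-z)=-\theta\nabla\widetilde G(u_\theta)^\top(u_\theta-z)\le\theta\norm{\nabla G(z)}_2\norm{u_\theta-z}_z .
\]
Together with \eqref{eq:inexact}, this gives (ii).

For (iii), let $\theta$ and $u$ be the accepted values. By Lemma \ref{L:stable},
\[
\nabla S(u)=\theta\nabla G(u)+\nabla h(u)-\nabla h(z).
\]
The function $\theta G$ is strongly convex with modulus $\theta\Lambda/T^2$. Hence
\begin{align*}
\theta G(r^*)&\ge\theta G(u)+\big(\nabla h(z)-\nabla h(u)\big)^\top(r^*-u)-\frac{T^2\norm{\nabla S(u)}_2^2}{2\theta\Lambda}\\
&\ge\theta G(u)+V(r^*,u)+V(u,z)-V(r^*,z)-\frac{\rho^2}{20000},
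\end{align*}
where we used the three-point identity and line \ref{line:tol}. Convexity gives $G(r^*)\le\Lambda F_j(r)+(\Lambda^+-\Lambda)F_j(r^*)$. Writing $r^+=r+(u-r)/T$, we arrive at
\begin{multline*}
\theta\Lambda^+\big(F_j(r^+)-F_j(r^*)\big)+(1-\theta)\Lambda\big(F_j(r)-F_j(r^*)\big)+V(r^*,u)\\
\le\Phi-V(u,z)+\frac{\rho^2}{20000}.
\end{multline*}
The algorithm keeps the better of $r$ and $r^+$, so the left-hand side is at least the new potential. This settles full passes.

In a short pass the value $2\theta$ was rejected, so $\norm{u_{2\theta}-z}_z\ge49\rho/50$ by \eqref{eq:inexact}. Let $d=u_{2\theta}-u_\theta$. The two optimality conditions and the monotonicity of $\nabla\widetilde G$ give $\big(2\nabla\widetilde V(u_\theta)-\nabla\widetilde V(u_{2\theta})\big)^\top d\ge0$. Consequently,
\[
\tfrac12\norm{d}_z^2\le\big(\nabla\widetilde V(u_{2\theta})-\nabla\widetilde V(u_\theta)\big)^\top d\le\nabla\widetilde V(u_\theta)^\top d\le2\norm{u_\theta-z}_z\norm{d}_z ,
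\]
and so $\norm{u_{2\theta}-z}_z\le5\norm{u_\theta-z}_z$. Using \eqref{eq:inexact} once more,
\[
\norm{u-z}_z\ge\frac{49\rho}{250}-\frac\rho{50}>\frac\rho6 .
\]
By Lemma \ref{L:stable}, $V(u,z)=\widetilde V(u)\ge\frac14\norm{u-z}_z^2\ge\rho^2/144$. Since $\frac1{144}-\frac1{20000}>\frac1{150}$, the proof is complete.
\end{proof}

\begin{theorem}\label{T:stage}
Let Assumptions \ref{H:par} and \ref{H:T} hold. For $j=1,\dots,J$, Algorithm \ref{alg:stage} returns a $j$--centered point after $O(p^6T)$ enriched systems.
\end{theorem}
\begin{proof}
By induction we may assume that $r^{j-1}$ is $(j-1)$--centered. In view of Proposition \ref{P:center}, only the count remains to be proved.

By Lemma \ref{L:psi}(i), \eqref{eq:C} and \eqref{eq:sizes},
\[
F_j(r^{j-1})\le t_j/2+60T^2+2m(2+J\log4)\le1000N^6<N^{20}.
\]
On the other hand, $F_j\ge N^{20}$ outside $\cP$. Since $F_j(r)$ never increases, $r$ stays in $\cP$, and Lemma \ref{L:step} applies to every pass. The same bounds show that
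\[
L:=\sup_u\norm{\nabla^2F_j(u)},\qquad\sup_u\norm{\nabla^2h(u)},\qquad1/\Lambda_0,\qquad T,\qquad1/\rho
\]
are all at most $e^{O(p)}$, where $\Lambda_0$ is the initial weight. By Proposition \ref{P:dist}, the initial potential is $\Phi_0=O(p^2T^3)$.

Suppose that a new pass begins after $n_1$ full and $n_2$ short passes. Then
\[
0\le\Phi\le\Phi_0+\frac{n_1\rho^2}{20000}-\frac{n_2\rho^2}{150},\qquad\Lambda\ge\Lambda_0\,e^{n_1/T}.
\]
Since $\norm{\nabla F_j(r)}_2>1$, we have $F_j(r)-F_j(r^*)\ge1/(2L)$, and so $\Lambda\le2L\Phi$. It follows that $e^{n_1/T}\le e^{O(p)}(1+n_1/T)$. Hence
\[
n_1=O(pT),\qquad n_2\le\frac{150\,\Phi_0}{\rho^2}+n_1=O(p^4T).
\]

In particular, $\Phi$ and $\Lambda$ are at most $e^{O(p)}$ at the beginning of each pass. Strong convexity gives $\norm{z-r^*}_2^2\le2\Phi$ and $\norm{r-r^*}_2^2\le2F_j(r^{j-1})$. Therefore $\norm{\nabla G(z)}_2\le e^{O(p)}$. By Lemma \ref{L:step}(ii), a pass tries $O(p)$ values of $\theta$, all of them at least $e^{-O(p)}$.

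In each trial we have $I\preceq B\preceq e^{O(p)}I$, the initial gradient $\theta\nabla G(z)$ has norm at most $e^{O(p)}$, and the tolerance in line \ref{line:tol} is at least $e^{-O(p)}$. By Lemma \ref{L:step}(i), a trial takes $O(p)$ systems. The total is $O(p^4T\cdot p\cdot p)$.
\end{proof}

\section{Active set properties}

After the last stage we retain the components in
\[
\cW=\Big\{i\le m:\ |a_i^\top r^J|\ge1-\frac1{2N}\Big\}.
\]

\begin{theorem}[Identification of the strongly active set]\label{T:active}
Under Assumptions \ref{H:par} and \ref{H:T}, the set $\cW$ is computed with $O(T\log^7N)$ enriched systems, and
\begin{equation}\label{eq:W}
\Big\{i:\delta_i\le\frac1{4N}\Big\}\subseteq\cW\subseteq\Big\{i:\delta_i<\frac1N\Big\},\qquad|\cW|\le2T^2 .
\end{equation}
In particular, every solution of \eqref{eq:P} vanishes outside $\cW$. If all positive margins are at least $1/N$, then the complement of $\cW$ is exactly the strongly active set.
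\end{theorem}
\begin{proof}
The count follows from Theorem \ref{T:stage} and $J=O(\log N)$. By \eqref{eq:dual} and \eqref{eq:Cb},
\[
\norm{r^J-\bar r}_2^2\le\frac{80T^2}{t_J}\le\frac1{16N^4}.
\]
Hence $\norm{A^\top r^J-\bar v}_\infty\le1/(4N)$, which gives both inclusions. Each $i\in\cW$ has $\delta_i<\min\{\omega,1/T\}$, so it contributes at least $\frac12$ to the first sum in Assumption \ref{H:T}. Thus $|\cW|\le2T^2$. The remaining assertions follow from the inclusions.
\end{proof}

\begin{remark}
The parameter $N$ may be taken as large as desired. The smallest positive margin therefore enters the cost of exact identification only through a power of its logarithm. Strict complementarity is not assumed.
\end{remark}

\section{The reduced algorithm and the total number of systems}

It remains to solve \eqref{eq:P} in the variables of $\cW$. The classical short-step barrier method \cite{nn} is enough for this. We include the argument because we need both a primal point and a certificate for it.

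\begin{proposition}\label{P:reduced}
Let $\cW\subseteq\{1,\dots,m\}$ and $\varepsilon\in(0,1)$. With $O\big(\sqrt{|\cW|}\log(2m/\varepsilon)\big)$ enriched systems of order $|\cW|$, one can compute $x$ supported in $\cW$ such that $\hat r=y-Ax$ satisfies
\[
|a_i^\top\hat r|\le1\quad\text{for }i\in\cW,\qquad\varphi(x)-\big(\tfrac12-D(\hat r)\big)\le\varepsilon .
\]
\end{proposition}
\begin{proof}
If $\cW$ is empty, take $x=0$. Otherwise, let $i$ range over the $\nu=2|\cW|$ constraints belonging to $\cW$. Put $\chi=-\sum_i\log\sigma_i$ and $\Psi_t=tD+\chi$. The function $\Psi_t$ is self-concordant. If its Newton decrement at a point is $\lambda<1$, then a Newton step stays in its domain and leaves a decrement of at most $(\lambda/(1-\lambda))^2$ \cite[Theorem 4.1.14]{nesterov}. As in Remark \ref{R:woodbury}, a Newton step costs one enriched system of order $|\cW|$.

We have $\nabla\chi(0)=0$ and $\nabla^2\Psi_t\succeq tI$. So for $t=1/81$ the decrement at $r=0$ is at most $1/9$. Let $\kappa=1/(8\sqrt\nu)$. Then
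\[
\nabla\Psi_{(1+\kappa)t}=(1+\kappa)\nabla\Psi_t-\kappa\nabla\chi,\qquad\nabla^2\Psi_{(1+\kappa)t}\succeq\nabla^2\Psi_t ,
\]
and $\nabla\chi$ has dual local norm at most $\sqrt\nu$. Multiplying $t$ by $1+\kappa$ thus raises a decrement of at most $1/9$ to at most $1/4$, and one Newton step brings it back to at most $1/9$. We continue until $t\ge\nu/\varepsilon$.

Let $d$ be the Newton direction at the final point $r$. Set
\[
\hat r=r+d,\qquad u_i=\frac{c_i^\top d}{\sigma_i(r)}\in\Big[-\frac19,\frac19\Big],\qquad\mu_i=\frac{1+u_i}{t\,\sigma_i(r)}>0 .
\]
Then $\sigma_i(\hat r)=(1-u_i)\sigma_i(r)>0$, and the Newton equation reads $y-\hat r=\sum_i\mu_ic_i$. Subtracting the two multipliers of each column, we obtain $x$ with $\hat r=y-Ax$ and $\norm{x}_1\le\sum_i\mu_i$. Finally,
\[
\varphi(x)-\tfrac12+D(\hat r)=\norm{x}_1-x^\top A^\top\hat r\le\sum_i\mu_i\sigma_i(\hat r)=\sum_i\frac{1-u_i^2}t\le\varepsilon.\qedhere
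\]
\end{proof}

The complete method is Algorithm \ref{alg:full}. Here $C$ denotes the absolute constant in the count of Theorem \ref{T:active}.

\begin{algorithm}
\caption{Accelerated enriched method with reduction}\label{alg:full}
\begin{algorithmic}[1]
\For{$T=2,4,8,\dots$}
\State $N\gets\max\{m,T,1/\omega,\norm{w}_\infty,\norm{A}_F\}$.
\State Run stages $1,\dots,J$ and form $\cW$. Go to the next $T$ as soon as more than $CT\log^7N$ systems have been used, or some $r^j$ has a nonpositive slack, or $|\cW|>2T^2$.
\State Compute $x$ by Proposition \ref{P:reduced}, with accuracy $\varepsilon'=\min\{\varepsilon,1/(32N^4)\}$.
\State If $\norm{A^\top(y-Ax)}_\infty\le1$, \Return $x$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{T:total}
Let $\omega$ and $w$ satisfy Assumption \ref{H:par}(i), let $T_0\ge2$ be admissible, and let $\varepsilon\in(0,1)$. Put $N_0=\max\{m,T_0,1/\omega,\norm{w}_\infty,\norm{A}_F\}$. Without knowledge of $T_0$, Algorithm \ref{alg:full} returns $x$ with $\varphi(x)-\varphi(\bar x)\le\varepsilon$ after
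\[
O\big(T_0\,(\log^7N_0+\log(1/\varepsilon))\big)
\]
enriched systems. The vector $x$ has at most $8T_0^2$ nonzero entries.
\end{theorem}
\begin{proof}
If the algorithm returns $x$, then $\hat r=y-Ax$ belongs to $\cP$. By Proposition \ref{P:reduced} and \eqref{eq:dual}, $x$ is then $\varepsilon$--optimal, whatever the value of $T$.

Consider the first trial value $T\ge T_0$. It is admissible and smaller than $2T_0$. By Theorems \ref{T:stage} and \ref{T:active}, this trial is not abandoned, and $\cW$ contains the support of $\bar x$. The problem restricted to $\cW$ therefore has optimal value $\varphi(\bar x)$. Weak duality for the restricted problem gives $\varphi(x)-\varphi(\bar x)\le\varepsilon'$. By \eqref{eq:dual},
\[
\norm{A^\top\hat r-\bar v}_\infty\le N\sqrt{2\varepsilon'}\le\frac1{4N}.
\]
Outside $\cW$ the margins exceed $1/(4N)$, by \eqref{eq:W}. Hence $\hat r\in\cP$, and the algorithm stops at this trial at the latest.

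Every trial costs $O\big(T(\log^7N+\log(1/\varepsilon))\big)$ systems, with $N\le2N_0$. Summing over the powers of two below $2T_0$ gives the count. The support bound follows from $|\cW|\le2T^2$.
\end{proof}

We now return to unscaled data and state the main result.

\begin{theorem}\label{T:main}
Let $A\in\reals^{n\times m}$, $y\ne0$ and $\beta>0$ be arbitrary, let $\tau$ be given by \eqref{eq:tau}, and let $\varepsilon\in(0,1)$. In exact arithmetic, Algorithm \ref{alg:full} with $\omega=\frac12$ and $w=(1,\dots,1)$, applied to the scaled problem, yields $x$ with
\[
\varphi(x)-\varphi(\bar x)\le\varepsilon\norm{y}_2^2
\]
after
\begin{equation}\label{eq:main}
O\left((1+\tau)\left[\log^7\Big(2+m+\frac{\norm{A}_F\norm{y}_2}{\beta}\Big)+\log\frac1\varepsilon\right]\right)
\end{equation}
enriched systems. The algorithm is deterministic and does not need to know $\tau$.
\end{theorem}
\begin{proof}
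We check that $T_0=2(1+\tau)$ is admissible. If $\delta_i<\frac12$, then $\bar v_i^2>\frac14$, so
\[
\sum_{i:\,\delta_i<1/2}\frac1{1+T_0\delta_i}\le4\sum_i\frac{\bar v_i^2}{1+\tau\delta_i}=4\tau^2\le T_0^2 .
\]
Since $\delta_i\le1$, we also have $\sum_i\bar v_i^2\le(1+\tau)\tau^2\le T_0^3/4$. Finally, $\tau\le\sqrt m$, and the scaled matrix has Frobenius norm $\norm{A}_F\norm{y}_2/\beta$. Theorem \ref{T:total} now gives \eqref{eq:main}.
\end{proof}

\section{Consequences for sparse problems}

\subsection{Bounds in terms of the margins}
Let $K=\norm{\nabla f(\bar x)}_2^2/\beta^2=\norm{\bar v}_2^2$, and let $k_\omega$ be the number of margins smaller than $\omega$.

\begin{corollary}\label{C:margins}
The number $\tau$ in \eqref{eq:main} satisfies the following bounds.
\begin{enumerate}[(i)]
\item $\tau\le\sqrt K\le\min\{\sqrt m,\ \norm{A}_2\norm{y}_2/\beta\}$.
\item $\tau\le\sqrt{k_\omega}+(K/\omega)^{1/3}$ for every $\omega\in(0,1]$.
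\item Suppose that $s$ margins vanish, and that $\#\{i:0<\delta_i\le\zeta\}\le c\,m\,\zeta$ for all $\zeta\in(0,1]$, where $c\ge1$. Then $\tau\le\sqrt s+\big(c\,m\,(1+\log(1+m))\big)^{1/3}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from \eqref{eq:tau}, $|\bar v_i|\le1$ and $\norm{\bar r}_2\le\norm{y}_2$. For the other parts we may assume $\tau>0$. We use that $\tau^2\le a^2+b^3/\tau$, with $a,b\ge0$, implies $\tau\le a+b$. Indeed, either $\tau\le b$ or $\tau^2\le a^2+b^2$.

Part (ii) follows because $\tau^2\le k_\omega+K/(\tau\omega)$. For (iii), write $\frac1{1+\tau\delta_i}=\int_{\delta_i}^\infty\frac{\tau\,d\zeta}{(1+\tau\zeta)^2}$. Summing over the positive margins,
\[
\tau^2\le s+c\,m\int_0^1\frac{\tau\zeta\,d\zeta}{(1+\tau\zeta)^2}+\frac m{1+\tau}\le s+\frac{c\,m\,(1+\log(1+\tau))}\tau ,
\]
and $\tau\le m$.
\end{proof}

Part (ii) holds for all $\omega$ at once, for one and the same algorithm. For instance, if $k_{1/2}\le m^{2/3}$, then $\widetilde O(m^{1/3})$ systems suffice. Part (iii) shows that no gap in the margins is needed. It is enough that they do not accumulate at zero.

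\subsection{Arbitrary data with random penalty weights}
The condition on the margins can be enforced by perturbing the penalty. Random weights of this kind are used in stability selection \cite{mb}.

\begin{corollary}\label{C:random}
Let $A$, $y\ne0$ and $\beta>0$ be arbitrary, and let $\xi\in(0,1]$. Draw $\beta_1,\dots,\beta_m$ independently and uniformly from $[\beta,(1+\xi)\beta]$, and consider
\[
\min_x\ \tfrac12\norm{Ax-y}_2^2+\sum_i\beta_i|x_i| .
\]
Let $s$ be the number of nonzeros of a sparsest solution. This problem is solved to accuracy $\varepsilon\norm{y}_2^2$ with the number \eqref{eq:main} of enriched systems, where now $\bar v_i=a_i^\top\bar r/\beta_i$, and
\[
\mathbb E\,\tau\le\mathbb E\sqrt s+3\,(m/\xi)^{1/3}\sqrt{\log(1+m/\xi)} .
\]
\end{corollary}
\begin{proof}
Multiplying column $i$ by $\beta/\beta_i\le1$ gives an instance of \eqref{eq:P}. Its enriched systems are diagonal rescalings of enriched systems for $A$, so Theorem \ref{T:main} applies.

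Let $r^{(i)}$ be the optimal residual of the problem without column $i$, and let $g_i=|a_i^\top r^{(i)}|$. This number is independent of $\beta_i$. If some solution has $\bar x_i=0$, then it also solves the problem without column $i$. In that case $\bar r=r^{(i)}$, so $g_i\le\beta_i$ and $\delta_i=1-g_i/\beta_i\ge(\beta_i-g_i)/(2\beta)$.

Put $T_1=(m/\xi)^{1/3}$ and
\[
Z=\sum_{i:\ g_i\le\beta_i}\frac1{1+T_1(\beta_i-g_i)/(2\beta)} .
\]
By \eqref{eq:tau}, either $\tau\le T_1$ or $\tau^2\le s+Z$. We integrate the $i$th term of $Z$ with respect to $\beta_i$ first, and obtain
\[
\mathbb EZ\le\frac m{\xi\beta}\int_0^{2\beta}\frac{d\zeta}{1+T_1\zeta/(2\beta)}=2T_1^2\log(1+T_1).
\]
Thus $\mathbb E\tau\le\mathbb E\sqrt s+T_1+T_1\sqrt{2\log(1+T_1)}$, which implies the claim.
\end{proof}

\subsection{Matrices of low rank}\label{ss:rank}
Let $d\ge1$ be the rank of $A$. By the Kiefer--Wolfowitz theorem \cite{kw}, there is $w\ge0$ with $\sum_iw_i=d$ such that $M=\sum_iw_ia_ia_i^\top$ has the same range as $A$ and $a_i^\top M^\dagger a_i\le1$ for all $i$. By the Cauchy--Schwarz inequality, these weights satisfy Assumption \ref{H:par}(i). They depend on neither $y$ nor $\beta$. Weights with the same properties and sum at most $2d$ can be found, with high probability, by a logarithmic number of weighted least squares solves \cite{ccly}.

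\begin{corollary}\label{C:rank}
Let $\omega\in(0,1]$, and suppose that weights $w$ satisfying Assumption \ref{H:par}(i) and $\sum_iw_i\le2d$ are given. Then Algorithm \ref{alg:full} reaches accuracy $\varepsilon\norm{y}_2^2$ with
\[
O\left(\Big(\sqrt{k_\omega}+\big(d/\omega^2\big)^{1/3}\Big)\left[\log^7\Big(\frac{2m}\omega+\frac{\norm{A}_F\norm{y}_2}{\beta}\Big)+\log\frac1\varepsilon\right]\right)
\]
enriched systems.
\end{corollary}
\begin{proof}
The number $T_0=\max\{2,\sqrt{k_\omega},(2d/\omega^2)^{1/3}\}$ is admissible, so Theorem \ref{T:total} applies.
\end{proof}

\section{Conclusions}

For $\ell_1$--regularized least squares, a suitable diagonal enrichment of the Hessian identifies the active set and solves the problem with a number of linear systems governed by the margins at the solution. Up to logarithmic factors, this number never exceeds the interior point bound $\sqrt m$. It is $\sqrt s+m^{1/3}$ when $s$ margins vanish and the others do not accumulate at zero. The same count holds in expectation, for any data, under random penalty weights. For quadratic losses, this gives a quantitative answer to the question raised in \cite{dlm}.

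The result concerns the algorithm presented here, and not the orthantwise iteration of \cite{dlm}. It is asymptotic: the constants and the power of the logarithm are large, and we report no numerical experiments. We have not proved a matching lower bound. Inexact linear solves and nonquadratic losses, such as the logistic one, are not covered, and for discretized control problems the bound still depends on the mesh.

\end{document}
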